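# The Statistical Price of Learning Under Triage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive model that shares its workload with human experts should be trained for the instances it will keep. However, those instances depend on the model, and it is not known how much additional data this circularity costs. In this work, we determine the worst-case cost, up to logarithmic factors, for arbitrary model classes and bounded losses. We assume only that some algorithm learns the class under full automation, to accuracy $\varepsilon$, from $n_0(\varepsilon)=D\varepsilon^{-1/\alpha}$ samples. We first show that the best model under triage, with no restriction on the triage policy, can then be learned from about $n_0(\varepsilon)/\varepsilon^2$ samples. Next, we show that learnability alone forces a geometric structure on the near-optimal models. When per-instance expected losses are observed, this structure lowers the cost to $n_0(\varepsilon)/\varepsilon$, provided that the level of triage is unconstrained or that we may randomize between two models. Finally, we prove matching lower bounds. For convex Lipschitz losses, the dimension-free minimax rate drops from $n^{-1/2}$ under full automation to exactly $n^{-1/4}$ under a triage budget, and to exactly $n^{-1/3}$ if two models are allowed.

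## 1 Introduction

A growing number of prediction systems pass some of their instances to human experts, an arrangement known as algorithmic triage or learning to defer (Raghu et al., 2019; De et al., 2020; Mozannar and Sontag, 2020). In such a system, a model can gain accuracy on the instances it keeps by giving up on the others. As a consequence, the best model under full automation need not be the best model under triage (Okati et al., 2021; Charusaie et al., 2022).

The difficulty is that the right training set for the model is selected by a triage policy, which depends on the model and may be arbitrarily complex. Previous work falls into two lines. The first studies optimization. Okati et al. (2021) allow all policies that meet a budget and alternate between policy and model. For strongly convex losses, they bound the limiting suboptimality by a constant, and they leave the generalization error open. The second proves consistency or generalization bounds (Mozannar and Sontag, 2020; Charusaie et al., 2022; Cortes et al., 2026; Soen et al., 2026). Its finite-sample guarantees rest on uniform convergence over prescribed function classes. However, many problems are learnable without uniform convergence, including convex learning in high dimension (Shalev-Shwartz et al., 2010). Neither line tells us how much data a learnable class needs under triage.

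**Our contributions.** We answer this question in terms of the learning curve under full automation alone. If $n_0=D\varepsilon^{-1/\alpha}$ samples suffice under full automation, the worst-case sample complexity under triage is as follows, up to logarithmic factors and for a fixed budget $b>0$.

| Feedback | One model, $b<1$ | One model and $b=1$, or two models and any $b$ |
|---|---|---|
| Per-instance expected losses | $n_0/\varepsilon^2$ | $n_0/\varepsilon$ |
| Individual expert predictions | $n_0/\varepsilon^2$ | $n_0/\varepsilon^2$ |

For $\alpha<1$, the first row has no logarithmic factors. The analysis leads to three conclusions:

I. Every learner for full automation can be turned into a learner under triage. This requires neither convexity nor uniform convergence.

II. Triage in itself costs one factor of $1/\varepsilon$. The reason is that, in any learnable class, every near-optimal model is close to an average of near-optimal models trained on small samples.

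III. A second factor of $1/\varepsilon$ has two separate causes, a hard budget and disagreement among experts. A coin flip between two models removes the first cause. No amount of mixing removes the second.

Our results are statistical. The algorithms call the given learner exponentially many times, and exact optimization is NP-hard even for ridge regression (De et al., 2020).

**Further related work.** Training on all subsets of a small sample and then validating is a known device. We take it from Hopkins et al. (2024), whose black-box reductions also pay a factor $1/\varepsilon^2$. Our main technical contribution is the argument that saves a factor $1/\varepsilon$. It combines a Frank–Wolfe step (Frank and Wolfe, 1956), an offset maximal inequality (Liang et al., 2015) and chaining through distributions over models (Audibert and Bousquet, 2007). Carmon et al. (2023) obtain a similar saving for empirical risk minimization in finite dimension, using convexity.

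Bounds for trimmed and other risk functionals are known under uniform convergence (Lee et al., 2020; Leqi et al., 2022). Small mixtures of models are a standard tool in constrained learning (Cotter et al., 2019). Our lower bounds build on the convex losses of Feldman (2016).

## 2 Learning under Triage from Finite Data

We follow the formulation of Okati et al. (2021). Features $x$, labels $y$ and human predictions $h$ are drawn from an unknown distribution $P$, the loss $\ell$ takes values in $[0,1]$, and $\mathcal M$ is a class of predictive models. Write
$$f_m(x)=\mathbb E[\ell(m(x),y)\mid x],\qquad c(x)=\mathbb E[\ell(h,y)\mid x].$$
For a function $g$ of $x$, let $Pg$ be its mean and $P_ng$ its average over $n$ fresh instances. Throughout, all maps are assumed measurable, and $C$ denotes an absolute constant that may change between occurrences.

A triage policy $\pi(x)\in[0,1]$ is the probability of deferring $x$. Randomization is needed only to break ties. Given a budget $b\in[0,1]$, define
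$$L(\pi,m)=P[(1-\pi)f_m+\pi c],\qquad L_b(m)=\min_{\pi:\,P\pi\le b}L(\pi,m),\qquad L_b^*=\inf_{m\in\mathcal M}L_b(m).$$
The minimum ranges over all policies. The threshold characterization of Okati et al. can be written as
$$L_b(m)=\max_{\tau\in[0,1]}G(m,\tau),\qquad G(m,\tau)=Pg_{m,\tau}-\tau b,\qquad g_{m,\tau}=\min\{f_m,c+\tau\}.\tag{1}$$

We also consider *two-model mixtures* $\mu=(m_1,m_2,q)$. For each instance, an independent coin selects $m_1$ with probability $q$ and $m_2$ otherwise. The policy sees the coin and obeys the same overall budget. Treating the coin as a feature, Eq. 1 gives
$$L_b(\mu)=\max_{\tau\in[0,1]}\big[qG(m_1,\tau)+(1-q)G(m_2,\tau)\big].\tag{2}$$
Our goal is to find a model or mixture with small excess loss $L_b(\cdot)-L_b^*$. We return to the task of fitting the policy in Proposition 6. We make a single assumption.

**Assumption 1.** *There are $D\ge1$, $\alpha\in(0,1]$ and a possibly randomized algorithm $\mathcal A$ with outputs in $\mathcal M$ such that, for every distribution $Q$ of $(x,y)$ and every $k\ge1$,*
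$$\mathbb E_{S\sim Q^k}R_Q(\mathcal A(S))-\inf_{m\in\mathcal M}R_Q(m)\le (D/k)^\alpha,\qquad R_Q(m)=\mathbb E_Q\,\ell(m(x),y).$$

On the empty sample, $\mathcal A$ returns an arbitrary model. We distinguish two kinds of feedback:

(i) *Exact feedback.* We observe $n$ independent samples $(x,y)$ and can evaluate $c(x)$ and every $f_m(x)$ at each of them. This idealizes the experiments of Okati et al., where labels are deterministic and several experts annotate each instance.

(ii) *Sampled feedback.* We make $n$ queries, possibly adaptively. Each query draws a new instance or revisits an earlier one, and returns an independent draw of $(y,h)$ given $x$.

For $n\ge D$, our bounds involve the quantities
$$\rho_1=(D/n)^{\frac{\alpha}{1+\alpha}},\qquad \rho_2=(D/n)^{\frac{\alpha}{1+2\alpha}},\qquad \kappa=\min\Big\{\frac1{1-\alpha},\ \log\frac{en}{D}\Big\}.$$
Note that $\rho_j=\varepsilon$ exactly when $n=n_0(\varepsilon)/\varepsilon^j$.

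## 3 On the Interplay Between Learnability and Triage

Draw $s$ labeled samples and run $\mathcal A$ on each of their $2^s$ subsets. Let $\mathcal F_s$ be the resulting random list of models, and let $\gamma_s=2(D/s)^\alpha$. Our first result says that this list serves any fixed reweighting of the instances, even an unknown one. All proofs are in Appendix A.

**Proposition 1.** *For every function $w(x)\in[0,1]$, there is a random member $\tilde m$ of $\mathcal F_s$ such that $\mathbb E\,P[w(f_{\tilde m}-f_m)]\le\gamma_s$ for all $m\in\mathcal M$.*

Taking $w=1-\pi$ shows that the list contains a near-optimal model under triage, however complex the optimal policy is. A union bound then lets us select from the list with error $\sqrt{s/n}$.

To do better, fix $\tau\in[0,1]$ and define
$$\Delta_\tau(m)=Pg_{m,\tau}-\inf_{m'\in\mathcal M}Pg_{m',\tau}\ge0 .$$
This is the excess loss when each deferral costs $\tau$ and there is no budget. The next proposition shows that the list also approximates the per-instance losses of every good model.

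**Proposition 2.** *For every $m\in\mathcal M$ and $s\ge1$, there is a random member $\tilde m$ of $\mathcal F_s$ such that the function $\delta=\mathbb E g_{\tilde m,\tau}-g_{m,\tau}$ satisfies*
$$\mathbb E\Delta_\tau(\tilde m)+\tfrac12P\delta^2\le\Delta_\tau(m)+3\gamma_s .$$

Near-optimal models under triage may be far from one another, since they may specialize in different regions. The usual route to fast rates, which localizes around one minimizer, is therefore unavailable. Proposition 2 provides a substitute. Each good model is close to an average of good models trained on fewer samples, and the same statement applies to those models in turn. Iterating gives our main technical result.

**Theorem 3.** *Let $s=\lceil n\rho_1\rceil$. For every $\tau\in[0,1]$ and every fixed $F\subseteq\mathcal M$ with $1\le|F|\le4^s$,*
$$\mathbb E\max_{m\in F}\Big[(P-P_n)g_{m,\tau}-\tfrac12\Delta_\tau(m)\Big]\le C\kappa\rho_1 .$$

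Up to the factor $\kappa$, the right-hand side has order $s/n$ rather than $\sqrt{s/n}$. No margin or curvature condition is needed.

## 4 How To Turn Any Learner into a Learner Under Triage

Algorithm 1 puts these results to use. Each step that needs data uses fresh data. Under exact feedback, the estimate of $G$ is $\hat G(m,\tau)=P_ng_{m,\tau}-\tau b$. Under sampled feedback, it is a multilevel Monte Carlo estimate (Giles, 2008), defined in Appendix A.

---

**Algorithm 1.** Learning under triage from a learner $\mathcal A$ for full automation.

**function** OneModel$(b,n)$

1. Set $s=\lceil n\rho_2^2\rceil$, $r=\lceil1/\rho_2\rceil$ and $T=\{0,1/r,\dots,1\}$.
2. Build a list $F=\mathcal F_s$.
3. Return the $\hat m\in F$ that minimizes $\max_{\tau\in T}\hat G(m,\tau)$.

**function** TwoModels$(b,n)$

1. Set $s=\lceil n\rho_1\rceil$, $r=\lceil1/\rho_1\rceil$ and $T=\{0,1/r,\dots,1\}$.
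2. Let $F$ be the union of $r$ independent copies of $\mathcal F_s$.
3. For each $\tau\in T$, let $\hat m_\tau\in F$ minimize $P_ng_{m,\tau}$, using one common sample.
4. If $b=1$, return $\hat m_0$.
5. Otherwise, return the mixture $\hat\mu$ of two of the models $\hat m_\tau$ that minimizes $\max_{t\in T}[q\hat G(m_1,t)+(1-q)\hat G(m_2,t)]$.

---

The first function solves the problem as originally posed, with a single model.

**Theorem 4.** *Under Assumption 1, for every $P$, $b$ and $n\ge D$, OneModel satisfies*
$$\mathbb EL_b(\hat m)-L_b^*\le\begin{cases}C\rho_2&\text{under exact feedback,}\\ C\rho_2\log(en/D)&\text{under sampled feedback.}\end{cases}$$

The second function attains a polynomially faster rate without exceeding the budget.

**Theorem 5.** *Under Assumption 1 and exact feedback, for every $P$, $b$ and $n\ge D$, the output $\hat\mu$ of TwoModels satisfies*
$$\mathbb EL_b(\hat\mu)-L_b^*\le C\kappa\rho_1 .$$
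*For $b=1$, the output is a single model.*

Both functions use at most $6n$ samples or queries. Running them with $\lfloor n/6\rfloor$ gives the same bounds from $n$ samples, with a larger $C$. For $n<12D$, the bounds are trivial.

At deployment, the optimal policy of the learned model must be approximated. The next result shows that any method that does this for a *fixed* model is enough to reach the *joint* optimum, with one annotation per instance. Define
$$\Lambda(\pi,m)=L(\pi,m)+2(P\pi-b)_+ .$$
By Eq. 1, $L(\pi,m)+(P\pi-b)_+\ge L_b^*$. Hence $\Lambda(\pi,m)-L_b^*$ bounds both the excess loss and the budget violation.

**Proposition 6.** *Suppose that Assumption 1 holds and that, for every fixed $m\in\mathcal M$, some routine uses $n$ independent triples $(x,y,h)$ to return a policy $\hat\pi_m$ with $\mathbb E\Lambda(\hat\pi_m,m)\le L_b(m)+\zeta$. Then $3n$ independent triples suffice to find $(\hat\pi,\hat m)$ with*
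$$\mathbb E\Lambda(\hat\pi,\hat m)\le L_b^*+\zeta+C\rho_2 .$$

## 5 Lower Bounds on Synthetic Tasks

Particular classes may admit faster rates, for example through uniform convergence. However, none of our exponents can be improved under Assumption 1.

**Theorem 7.** *Let $\alpha\in(0,1]$, $D\ge2^{16}$, $n\ge D$ and $b\in(0,1]$. In each case below, there is a task that satisfies Assumption 1, with losses that are convex and smooth in the model parameters, such that every algorithm has, for some $P$, expected excess loss at least:*

*(a) $2^{-21}\min\{b,1-b\}\,\rho_2$, if it receives exact feedback and returns one model in $\mathcal M$;*

*(b) $2^{-21}\,b\,\rho_1$, if it receives exact feedback and returns any mixture of models in $\mathcal M$;*

*(c) $2^{-21}\,b\,\rho_2$, if it receives sampled feedback and returns any mixture of models in $\mathcal M$.*

*Labels are deterministic in all three cases. In (a) and (b), the expert is also deterministic. In (b) and (c), the distribution of $(x,y)$ may be given to the algorithm.*

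The tasks contain one generalist model and exponentially many specialists. Under full automation, the generalist is always within $O(a)$ of optimal, where $a$ is a small parameter. Under triage, each specialist gains order $a$ over the generalist, but all except one also pay a penalty.

In (b), the penalty comes from rare instances, and each sample carries order $a$ nats about the exempt specialist. In (c), it comes from a small change in the expert's accuracy, and each query carries only order $a^2$ nats. In (a), the wrong specialists need to defer slightly more often than the budget allows. The budget turns this small difference in frequency into a difference in loss, and each sample again carries order $a^2$ nats.

For convex learning, where the minimax rate under full automation is $n^{-1/2}$, we obtain the following.

**Corollary 8.** *Fix $b\in(0,1)$. Consider all tasks in which the parameter $\theta$ ranges over a closed convex subset of a Euclidean unit ball of any dimension, and $\ell(m_\theta(x),y)\in[0,1]$ is convex and $1$-Lipschitz in $\theta$. Under exact feedback, the minimax excess loss is $\Theta(n^{-1/4})$ for one model and $\Theta(n^{-1/3})$ for two-model mixtures. Under sampled feedback, both are $n^{-1/4}$ up to a logarithmic factor.*

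## 6 Conclusions

We have determined how learning curves change under triage in the worst case. An exponent $\alpha$ under full automation becomes $\alpha/(1+\alpha)$ when per-instance expected losses are observed and either the budget is absent or two models may be mixed. In the other cases, it becomes $\alpha/(1+2\alpha)$.

Several questions remain. We do not know whether the logarithmic factors, under sampled feedback and at $\alpha=1$, are necessary. Theorem 3 uses that $\mathcal A$ returns models in $\mathcal M$, and it would be interesting to remove this requirement. It is also natural to ask how much a single model gains from a small violation of the budget, and for which classes these rates are attainable in polynomial time.

## Appendix A: Proofs

**Preliminaries.** For $j\in\{1,2\}$ and $n\ge D$, the definition of $\rho_j$ gives
$$D\le n\rho_j^j\le n,\qquad \big(D/(n\rho_j^j)\big)^\alpha=\rho_j,\qquad \rho_j^{j+1}\ge D/n .$$
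Hence, in both functions of Algorithm 1, $\gamma_s\le2\rho_j$ and $r\le s\le 2n\rho_j^j$.

A centered variable $X$ is $\nu$-subgaussian if $\mathbb Ee^{tX}\le e^{\nu t^2/2}$ for all $t$. For $N$ such variables, not necessarily independent,
$$\mathbb E\max_i|X_i|\le\sqrt{2\nu\log(2N)}.\tag{3}$$
Moreover, for $N$ fixed functions $\delta$ with values in $[-1,1]$ and any $\lambda\in(0,1]$,
$$\mathbb E\max_\delta\Big[(P_n-P)\delta-\tfrac\lambda2P\delta^2\Big]\le\frac{2\log N}{\lambda n}.\tag{4}$$
To see this, let $t=\lambda/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Pe^{t\delta}\le\exp(tP\delta+t^2P\delta^2)$. Thus each bracket $X$ in Eq. 4 satisfies $\mathbb Ee^{tnX}\le1$. Summing over $\delta$ and applying Jensen's inequality proves the claim.

For completeness, we also verify Eq. 1. Every feasible $\pi$ satisfies
$$L(\pi,m)\ge P[(1-\pi)f_m+\pi(c+\tau)]-\tau b\ge G(m,\tau).$$
Let $\tau$ be the smallest $t\ge0$ with $P(f_m-c>t)\le b$. Defer when $f_m-c>\tau$ and, if $\tau>0$, randomize on ties so that $P\pi=b$. Then both inequalities are equalities. Note also that $G(m,\cdot)$ is concave and $1$-Lipschitz.

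**Proof of Proposition 1.** Let $p=Pw$. The case $p=0$ is trivial. Keep each of the $s$ samples independently with probability $w(x_i)$, and let $\tilde m$ be the member of $\mathcal F_s$ trained on the kept samples. Their number $K$ is binomial with parameters $(s,p)$. Given $K$, they are independent draws from $Q=wP/p$. Moreover,
$$P[w(f_{\tilde m}-f_m)]=p\,\big(R_Q(\tilde m)-R_Q(m)\big).$$
By Assumption 1, Jensen's inequality and $\mathbb E[1/(K+1)]\le1/(sp)$, the expectation of this quantity is at most
$$p\,\mathbb E\min\{1,(D/K)^\alpha\}\le p\,\mathbb E\Big(\frac{2D}{K+1}\Big)^\alpha\le p\Big(\frac{2D}{sp}\Big)^\alpha\le2(D/s)^\alpha.\tag{5}$$
∎

**Proof of Proposition 2.** Write $g_m=g_{m,\tau}$, which takes values in $[0,1]$. Let $\mathcal K$ be the set of functions $\mathbb Eg_{\tilde m}-g_m$, where $\tilde m$ ranges over all random models that are jointly distributed with $\mathcal F_s$ and belong to it almost surely. The set $\mathcal K$ is convex, because we may toss a coin between two selection rules. Its elements, and their differences, are bounded by $1$ in absolute value. Define
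$$\Psi(\delta)=P\delta+\tfrac12P\delta^2,\qquad\Psi^*=\inf_{\delta\in\mathcal K}\Psi(\delta).$$

Let $\chi=\mathbf 1\{f_m\le c+\tau\}$. Every model $m'$ satisfies
$$g_{m'}-g_m\le\chi\,(f_{m'}-f_m).\tag{6}$$
Indeed, where $\chi=1$, we have $g_m=f_m$ and $g_{m'}\le f_{m'}$. Where $\chi=0$, we have $g_m=c+\tau\ge g_{m'}$.

Now fix $\delta\in\mathcal K$ and apply Proposition 1 with $w=\chi(1+\delta)/2\in[0,1]$. By Eq. 6, the resulting element $\delta'\in\mathcal K$ satisfies $P[(1+\delta)\delta']\le2\gamma_s$. Since $P[(1+\delta)\delta]\ge\Psi(\delta)$, for every $t\in(0,1]$,
$$\begin{aligned}\Psi^*\le\Psi(\delta+t(\delta'-\delta))&=\Psi(\delta)+tP[(1+\delta)(\delta'-\delta)]+\tfrac{t^2}2P(\delta'-\delta)^2\\&\le(1-t)\Psi(\delta)+2t\gamma_s+\tfrac{t^2}2 .\end{aligned}$$
Taking the infimum over $\delta$ gives $\Psi^*\le2\gamma_s+t/2$, and so $\Psi^*\le2\gamma_s$. Therefore, some $\delta=\mathbb Eg_{\tilde m}-g_m$ has $\Psi(\delta)\le3\gamma_s$. The claim follows because $P\delta=\mathbb E\Delta_\tau(\tilde m)-\Delta_\tau(m)$. ∎

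**Proof of Theorem 3.** We drop $\tau$ from the notation and write $\rho=\rho_1$. For an integer $k\ge1$ and $\lambda\ge0$, define
$$Z_\lambda(m)=(P-P_n)g_m-\lambda\Delta(m),\qquad U(k,\lambda)=\sup_{F\subseteq\mathcal M,\ 1\le|F|\le2^k}\mathbb E\max_{m\in F}Z_\lambda(m).$$
Since $\Delta\ge0$ on $\mathcal M$, the function $U$ is nonincreasing in $\lambda$.

We first prove a recursion. Fix $\lambda\in(0,1]$ and $F$ with $|F|\le2^{2k}$. For each $m\in F$, take $\tilde m$ and $\delta_m$ from Proposition 2, applied to a list $\mathcal F_k$ that is independent of the sample defining $P_n$. Since $g_m=\mathbb Eg_{\tilde m}-\delta_m$,
$$Z_\lambda(m)\le\mathbb E_{\tilde m}Z_\lambda(\tilde m)+\Big[(P_n-P)\delta_m-\tfrac\lambda2P\delta_m^2\Big]+3\lambda\gamma_k .$$
The first term is at most $\mathbb E_{\mathcal F_k}\max_{m'\in\mathcal F_k}Z_\lambda(m')$. This bound does not depend on $m$, and its expectation is at most $U(k,\lambda)$. The functions $\delta_m$ are deterministic, so Eq. 4 applies to the second term. We obtain
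$$U(2k,\lambda)\le U(k,\lambda)+\frac{3k}{\lambda n}+3\lambda\gamma_k.\tag{7}$$

Next, let $k_j=2^j\lceil D\rceil$, and let $J\ge0$ be the first index with $k_J\ge n\rho$. Then $s\le k_J\le2n\rho$ and $J+1\le C\log(en/D)$. For $0\le j\le J$, we have
$$k_j/n\le2\rho\,2^{-(J-j)},\qquad\gamma_{k_j}\le2\rho\,2^{\alpha(J-j)} .$$
Set $\lambda_j=\frac12\,2^{-(J-j)(1+\alpha)/2}$ for these $j$, and $\lambda_{-1}=0$. Eq. 7 and monotonicity in $\lambda$ give
$$U(k_{j+1},\lambda_j)\le U(k_j,\lambda_{j-1})+15\rho\,2^{-(J-j)(1-\alpha)/2}.$$
By Hoeffding's lemma and Eq. 3, $U(k_0,0)\le C\sqrt{D/n}\le C\rho$. Summing over $j$ yields
$$U(2s,\tfrac12)\le U(k_{J+1},\lambda_J)\le C\rho+15\rho\sum_{i=0}^J2^{-i(1-\alpha)/2}\le C\kappa\rho .$$
∎

**Proof of Theorem 4.** Write $\rho=\rho_2$. For any $m$ and any feasible $\pi$, Proposition 1 with $w=1-\pi$ gives $\mathbb EL(\pi,\tilde m)\le L(\pi,m)+\gamma_s$. Hence
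$$\mathbb E\min_{m\in F}L_b(m)\le L_b^*+2\rho.\tag{8}$$
By Eq. 1 and the Lipschitz property of $G$,
$$L_b(\hat m)\le\min_{m\in F}L_b(m)+\frac1r+2\max_{F\times T}|\hat G-G| .$$
We condition on $F$ and note that $|F\times T|\le2^s(s+1)\le4^s$. Under exact feedback, Eq. 3 bounds the expected maximum by $C\sqrt{s/n}\le C\rho$, which proves the first claim.

Under sampled feedback, given $k$ draws $(y_i,h_i)$ at an instance $x$, let
$$\phi_k=\min\Big\{\frac1k\sum_{i\le k}\ell(m(x),y_i),\ \frac1k\sum_{i\le k}\ell(h_i,y_i)+\tau\Big\}.$$
Hoeffding's inequality, applied conditionally on $x$, gives
$$\Pr\big(|\phi_k-g_{m,\tau}(x)|>t\big)\le4e^{-2kt^2}.$$
Let $X_0=\phi_1$, and let $X_j=\phi_{2^j}-\phi_{2^{j-1}}$ for $j\ge1$, where both terms use the same instance. Then $\Pr(|X_j|>t)\le8e^{-2^jt^2/4}$, so $X_j-\mathbb EX_j$ is $C2^{-j}$-subgaussian.

Set $J=\lceil\log_2\rho^{-2}\rceil$. For each $j\le J$, average $X_j$ over $n_j=\lceil n/((J+1)2^j)\rceil$ fresh instances, using the same queries for all $(m,\tau)$. Define $\hat G(m,\tau)$ as the sum of these averages minus $\tau b$. This takes at most $n+2^{J+1}\le5n$ queries.

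The expectations telescope, so the bias is $|\mathbb E\phi_{2^J}-Pg_{m,\tau}|\le C2^{-J/2}\le C\rho$. The centered estimate is subgaussian with parameter
$$\sum_{j\le J}C2^{-j}/n_j\le C(J+1)^2/n.$$
By Eq. 3, the expected maximum error is at most $C\rho+C(J+1)\sqrt{s/n}\le C\rho\log(en/D)$. ∎

**Proof of Theorem 5.** Write $\rho=\rho_1$. The lists use $rs\le4n$ samples, and $|F|\le r2^s\le4^s$. With $u=n/D$, we have $r+1\le3\sqrt u$ and $\rho\ge u^{-1/2+(1-\alpha)/4}$. Therefore,
$$\sqrt{\log(r+1)/n}\le C\rho\,\log(eu)\,u^{-(1-\alpha)/4}\le C\kappa\rho.\tag{9}$$

*The list is good for every $\tau\in T$.* Proposition 1 and Eq. 6 give $\mathbb E\min_{m\in\mathcal F_s}\Delta_\tau(m)\le2\rho$. By Markov's inequality, each of the $r$ lists contains a model with $\Delta_\tau\le4\rho$ with probability at least $1/2$. Let $m_\tau^\circ$ minimize $\Delta_\tau$ over $F$. Since $\Delta_\tau\le1$,
$$\mathbb E\max_{\tau\in T}\Delta_\tau(m_\tau^\circ)\le4\rho+(r+1)2^{-r}\le C\rho .$$

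*Step 3 succeeds for every $\tau\in T$.* The definition of $\hat m_\tau$ gives $\frac12\Delta_\tau(\hat m_\tau)\le\Delta_\tau(m_\tau^\circ)+W_\tau$, where
$$W_\tau=\max_{m\in F}\Big[(P-P_n)g_{m,\tau}-\tfrac12\Delta_\tau(m)\Big]+(P_n-P)g_{m_\tau^\circ,\tau}.$$
Condition on $F$. Theorem 3 gives $\mathbb EW_\tau\le C\kappa\rho$. Changing one instance changes $W_\tau$ by at most $2/n$, so $W_\tau-\mathbb EW_\tau$ is $1/n$-subgaussian by the bounded differences inequality. By Eqs. 3 and 9, the quantity $\bar\Delta=\max_{\tau\in T}\Delta_\tau(\hat m_\tau)$ satisfies $\mathbb E\bar\Delta\le C\kappa\rho$. Since $L_1(m)=Pg_{m,0}$, this proves the case $b=1$.

*A good mixture exists.* For $\tau\in T$, Eq. 1 gives
$$G(\hat m_\tau,\tau)\le\inf_mG(m,\tau)+\bar\Delta\le L_b^*+\bar\Delta.$$
Let $\bar L=L_b^*+\bar\Delta+1/r$, and consider the sets
$$I_\tau=\{t\in[0,1]:G(\hat m_\tau,t)>\bar L\},\qquad\tau\in T.$$
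They are intervals, by concavity. They have no common point, because $I_\tau$ contains no point within $1/r$ of $\tau$. By Helly's theorem on the line, two of them, possibly equal, have empty intersection. The corresponding models satisfy $\min\{G(m_1,t),G(m_2,t)\}\le\bar L$ for all $t$. The expression in Eq. 2 is continuous, linear in $q$ and concave in the threshold. By the minimax theorem, some $q$ therefore has $L_b(m_1,m_2,q)\le\bar L$.

*Step 5 finds a good mixture.* As in the proof of Theorem 4,
$$L_b(\hat\mu)\le\bar L+\frac1r+2\max_{\tau,t\in T}|\hat G(\hat m_\tau,t)-G(\hat m_\tau,t)| .$$
The maximum is over $(r+1)^2$ averages on fresh data. By Eqs. 3 and 9, its expectation is at most $C\kappa\rho$. ∎

**Proof of Proposition 6.** Split the data into three parts of size $n$. Use the first to build the list $F$ of OneModel, and the second to compute $\hat\pi_m$ for every $m\in F$. The minimizer of $L_b$ over $F$ is independent of the second part, so Eq. 8 gives
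$$\mathbb E\min_{m\in F}\Lambda(\hat\pi_m,m)\le L_b^*+2\rho_2+\zeta.$$
By Eq. 3, the third part estimates all the values $L(\hat\pi_m,m)$ and $P\hat\pi_m$ with expected maximum error at most $C\sqrt{s/n}\le C\rho_2$. Return the candidate with the smallest estimate of $\Lambda$. ∎

**Proof of Theorem 7.** Let $j=2$ in cases (a) and (c), and $j=1$ in case (b). Set
$$d=\lceil n\rho_j^j\rceil,\qquad a=2^{-16}(D/d)^\alpha .$$
Since $d\ge D\ge2^{16}$, we have
$$2^{-17}\rho_j\le a\le2^{-16}\rho_j,\qquad ad\ge1,\qquad na^j\le2^{-16j}d.\tag{10}$$

*The task.* Equip $\mathbb R^d$ with the inner product $\langle u,v\rangle=\frac1d\sum_iu_iv_i$, and take norms and gradients with respect to it. Let $\mathcal V\subseteq\{\pm1\}^d$ be a maximal set whose distinct elements have inner product at most $1/8$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-d/128}$ of the cube. Hence $\log|\mathcal V|\ge d/128$. Define
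$$\Theta=\operatorname{conv}(\mathcal V\cup\{0\}),\qquad B_v(\theta)=(4\langle v,\theta\rangle-3)_+^2,\qquad\Theta_v=\{\theta\in\Theta:\langle v,\theta\rangle\ge7/8\}.$$
We use three facts:

- For distinct $u,v\in\mathcal V$, we have $\|u+v\|\le3/2$. Thus at most one $B_v(\theta)$ is nonzero, and the sets $\Theta_v$ are disjoint.
- On $\Theta_v$, we have $\frac12B_v\ge1/8$.
- If $\theta=\sum_vq_vv\in\Theta$ lies in no $\Theta_v$, then $\|\theta\|^2=\sum_vq_v\langle v,\theta\rangle\le7/8$. Hence $\frac1d\sum_i|\theta_i|\le15/16$.

The models are the constant predictors $m_\theta\equiv\theta$ with $\theta\in\Theta$. A label is either a symbol $\bot$, with $\ell(\theta,\bot)=1$, or a triple $y=(i,\sigma,V)$ with $i\in\{1,\dots,d\}$, $\sigma\in\{-1,0,1\}$ and $V\subseteq\mathcal V$. For such a triple,
$$\ell(\theta,y)=\frac14+a\big(\|\theta\|^2-64\sigma\theta_i\big)+\frac12\sum_{v\in V}B_v(\theta).$$
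These losses are convex and smooth, with values in $[0,1]$. The feature $x$ contains the label, and in case (b) one further bit. We specify the expert's loss directly. Formally, the expert has predictions $h_t$, for $t\in[0,1]$, with $\ell(h_t,\cdot)\equiv t$.

*Assumption 1 holds.* First, consider a distribution that gives no mass to $\bot$. Its optimal risk $R^*$ is at most $1/4$, the risk of $\theta=0$. We have
$$\|\nabla\ell(\theta,y)\|\le66a\sqrt d+4\Big(\sum_{v\in V}B_v(\theta)\Big)^{1/2}.\tag{11}$$
Using $\frac12\sum_{v\in V}B_v\le\ell-\frac14+64a$ and $ad\ge1$, it follows that
$$\|\nabla\ell(\theta,y)\|^2\le2^{14}a^2d+64\big(\ell(\theta,y)-\tfrac14\big).$$

We now use the standard stability argument. Let $\hat\theta$ minimize the empirical loss on $k$ samples, and let $\theta'$ do so after one more sample $y$ is added. The sum of the first $k$ losses is $2ak$-strongly convex. The optimality of both minimizers and convexity give
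$$ak\|\hat\theta-\theta'\|^2\le\ell(\hat\theta,y)-\ell(\theta',y)\le\|\nabla\ell(\hat\theta,y)\|\,\|\hat\theta-\theta'\|.$$
The middle term is therefore at most $\|\nabla\ell(\hat\theta,y)\|^2/(ak)$. By symmetry, $\mathbb E\ell(\theta',y)\le R^*$. Thus the expected excess risk $\epsilon_k$ of $\hat\theta$ satisfies
$$\epsilon_k\le\frac{2^{14}a^2d+64\epsilon_k}{ak}.$$
If $k\ge128d$, then $ak\ge128$ and so $\epsilon_k\le2^{15}ad/k$. If $k<128d$, we return $\theta=0$ instead, whose excess risk is at most $64a$. In both cases, the excess risk is at most $2^{15}a\min\{1,(d/k)^\alpha\}$.

For a general distribution, discard the samples labeled $\bot$. The calculation in Eq. 5, with $d$ in place of $D$, bounds the excess risk by $2^{16}a(d/k)^\alpha=(D/k)^\alpha$, as required.

*Reduction to testing.* In each case, we construct distributions $P_v$, $v\in\mathcal V$, under which the observations have Kullback–Leibler divergence at most $2^{-10}d$ from a common reference law. For uniformly random $v$, Fano's inequality then shows that every randomized estimate $\tilde\theta$ satisfies
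$$\Pr(\tilde\theta\in\Theta_v)\le\frac{2^{-10}d+\log2}{d/128}\le\frac17.\tag{12}$$

*Case (a) with $b=1/2$.* Let $\beta=2^{11}a\le1/32$. The expert's loss is always $1/4$. Under $P_v$, draw $i$ uniformly. Let $\sigma=v_i$ with probability $(1+\beta)/2$, and $\sigma=-v_i$ otherwise. Then let $V=\{u\in\mathcal V:u_i\ne\sigma\}$ with probability $1/(1+\beta)$, and $V=\mathcal V$ otherwise. For every $u\in\mathcal V$,
$$P_v(u\notin V)=\frac{1+\beta\langle u,v\rangle}{2(1+\beta)} .$$
We bound $L_{1/2}(\theta)-1/4$ in three situations:

- If $\theta=v$, defer exactly when $v\in V$, which has probability $1/2$. On the other instances, $\sigma=v_i$ and $\ell=1/4-63a$. The value is at most $-31.5a$.
- If $\theta$ lies in no $\Theta_u$, the value is at least $-64a\,\mathbb E(\sigma\theta_i)_+\ge-30(1+\beta)a\ge-31a$.
- If $\theta\in\Theta_u$ with $u\ne v$, then $P_v(u\in V)\ge1/2+\beta/3$. Every feasible policy keeps mass at least $\beta/3$ of these instances. The value is at least $-64a+\beta/24>0$.

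Hence every $\theta\notin\Theta_v$ has excess loss at least $a/2$. As the reference law, take $\sigma$ uniform on $\{\pm1\}$ and keep the same rule for $V$. By Eq. 10, the divergence is at most $n\beta^2\le2^{-10}d$. By Eq. 12, the expected excess loss is at least $3a/7$.

*Cases (b) and (c) with $b\ge1/2$.* With probability $1/2$, the label is $(i,\sigma,\emptyset)$, with $i$ and $\sigma\in\{\pm1\}$ independent and uniform, and the expert's loss is $1/4$. Otherwise, the label is $(1,0,V)$, with $V$ a uniformly random subset of $\mathcal V$, and $c(x)=1/4+a+\xi$. The two cases differ in the choice of $\xi$:

- In (b), the feature contains an independent bit $z$ of mean $64a$, and $\xi=\frac18z\,\mathbf 1\{v\notin V\}$. The expert's loss equals $c(x)$.
- In (c), $\xi=8a\,\mathbf 1\{v\notin V\}$. The expert's loss is Bernoulli with mean $c(x)$.

In both cases, the law of $(x,y)$ does not depend on $v$. Moreover, $0\le\xi\le1/8$ and $\mathbb E[\xi\mid V]=8a\,\mathbf 1\{v\notin V\}$.

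For $\theta=v$, defer the instances of the first kind with $\sigma\ne v_i$ and those of the second kind with $v\in V$. This uses budget $1/2$ and shows that
$$L_b^*-\tfrac14\le\tfrac12(-31.5a)+\tfrac12a=-15.25a .$$

Next, we bound $L_1(\theta)-1/4$ from below. The first kind of instance contributes at least $-16a\cdot\frac1d\sum_i|\theta_i|$, and the second kind contributes at least $0$. So the value is always at least $-16a$, and it is at least $-15a$ if $\theta$ lies in no $\Theta_u$. If $\theta\in\Theta_u$ with $u\ne v$, the second kind contributes at least $\frac12\mathbb E[\xi\,\mathbf 1\{u\in V\}]=a$. In all cases,
$$L_1(\theta)-\tfrac14\ge-15a-a\,\mathbf 1\{\theta\in\Theta_v\}.$$

In (b), the reference law replaces $\mathbf 1\{v\notin V\}$ with an independent fair coin. The divergence is at most $32an\log2\le2^{-10}d$. In (c), the reference law sets $\xi=0$. Each query then contributes at most $\frac{16}{3}(8a)^2\le2^9a^2$. By the chain rule, the total is at most $2^9na^2\le2^{-10}d$, even for adaptive queries.

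Finally, draw $\tilde\theta$ from the mixture that the algorithm returns. Under any budget, the loss of the mixture is at least the mean of $L_1(\tilde\theta)$. By Eq. 12, the expected excess loss is at least $a/4-a/7\ge a/10$.

*Other budgets.* Draw from $P_v$ with probability $p$, and otherwise draw an instance labeled $\bot$. This does not increase the divergence bounds.

If $b<1/2$, take $p=2b$ and give the expert loss $1$ on $\bot$. Deferring $\bot$ is useless, so budget $p/2$ is available for the other instances.

If $b>1/2$ in case (a), take $p=2(1-b)$ and give the expert loss $0$ on $\bot$. Deferring $\bot$ has the largest possible benefit, so an optimal policy always does so. Budget $p/2$ again remains.

In both situations, the lower bounds above are multiplied by $p$. Together with $a\ge2^{-17}\rho_j$, this proves the theorem. ∎

**Proof of Corollary 8.** Projected stochastic gradient descent with averaging has expected excess risk at most $2/\sqrt k$ for convex $1$-Lipschitz losses on a convex set of diameter at most $2$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Thus Assumption 1 holds with $\alpha=1/2$ and $D=4$, and Theorems 4 and 5 give the upper bounds.

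For the lower bounds, apply Theorem 7 with $\alpha=1/2$ and $D=2^{16}$. Then $a\sqrt d=2^{-8}$, so Eq. 11 shows that the losses are $5$-Lipschitz on $\Theta$, which is a convex subset of the unit ball. Dividing all model and expert losses by $5$ completes the proof. ∎
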